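# On the Best Possible Gaussian Approximation of the Output of IIR Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to Gaussian the steady-state output of an IIR filter can be when the filter has $n$ poles, all of modulus at most $e^{-\alpha}$. The input is a moving average, of bounded order, of i.i.d. noise that has finite nonzero excess kurtosis and satisfies Cramér's condition. The error is measured in Wasserstein-1 distance. Near the edge of stability, when $\alpha\le1$ and $\alpha\log\log n$ is below an absolute constant, the smallest possible error is of order $\alpha(\log\log n)/n$. For fixed $\alpha$ it is $n^{-1}\exp(2\sqrt{\gamma\log n})$ up to powers of $\log n$, with an explicit constant $\gamma=\gamma(\alpha)$. The lower bounds do not need Cramér's condition, and the upper bounds are attained by all-pole filters. If the moving average may have order $n$, the smallest error is of order $\alpha/n$ for all $\alpha\le1$.

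## I. INTRODUCTION

The stochastic describing function method treats the output of a linear system as Gaussian even when its input is not [2]. Its accuracy therefore depends on how much non-Gaussianity a linear system can remove. Murthy, Bamieh and Srikant [1] studied this question for IIR filters driven by locally dependent noise. Under independence, positive correlation or correlation decay assumptions, they used Stein's method to bound the Wasserstein-1 distance between the normalized output at time $t$ and a standard normal variable. Their bound becomes $O(1/\sqrt t)$ as the modulus $e^{-\alpha}$ of the dominant pole tends to one. The remaining poles enter through unspecified constants.

In this paper we determine how far any such bound can be improved in steady state. We fix the number $n$ of poles and the stability margin $\alpha$, and minimize the distance over all ARMA$(n,m)$ systems, the model class of [1]. For i.i.d. noise with finite nonzero excess kurtosis that satisfies Cramér's condition, the minimum is:

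- (i) of order $\alpha(\log\log n)/n$, when $m$ is fixed, $\alpha\le1$ and $\alpha\log\log n$ is small;
- (ii) equal to $n^{-1}\exp(2\sqrt{\gamma(\alpha)\log n})$ up to powers of $\log n$, when $m$ and $\alpha$ are fixed;
- (iii) of order $\alpha/n$, when $m=n$ and $\alpha\le1$.

Each pole can delay a signal by about $1/\alpha$ steps, so (iii) is the rate one would guess. Our main results, (i) and (ii), show that no placement of the poles reaches it when $m$ is bounded, and they identify the loss.

Gaussian approximation of filter outputs goes back to Rosenblatt [3], Mallows [4] and Papoulis [5]. Recent work gives matching upper and lower bounds, of the order of the square root of the step size, for stochastic approximation [6], [7]. Klartag and Sodin [8] showed that $N$ freely chosen weights can give a Kolmogorov error of order $1/N$. The difficulty here is that the weights must form an impulse response.

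The closest work on that constraint concerns cascades of one fixed section. Hedstrom [9] and Randles and Saloff-Coste [10] estimated norms of convolution powers. Szehr and Zarouf [11] and Borichev, Fouchet and Zarouf [12] treated all-pass sections, and our example for (iii) adapts [11]. These works do not optimize over all pole configurations with a given order and margin. To our knowledge, the rates (i) and (ii) are new.

The key idea is a conflict between gain and group delay. A nearly Gaussian output requires an impulse response spread over many time steps. The group delay must therefore vary widely over the frequencies where the gain is nearly maximal. For an all-pole filter, the slope of the log-gain and the group delay are the two components of one analytic function, so flatness of the gain restricts the delay. We quantify this with potential theory and then build filters that meet the restriction.

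Section II introduces the model and Section III states the results. Section IV contains the main proofs, and Section V proves (iii). Section VI concludes. Three supporting proofs are given in the Appendix.

## II. MODEL AND PRELIMINARIES

Consider the system with real coefficients and zero initial conditions
$$
y_t=\sum_{i=1}^n a_iy_{t-i}+u_t,\qquad u_t=\sum_{j=0}^m b_jw_{t-j}.
$$
Write
$$
A(z)=1-\sum_{i=1}^n a_iz^i=\prod_{j=1}^n(1-r_jz),\qquad B(z)=\sum_{j=0}^m b_jz^j .
$$
The $r_j$ are the poles, and they may be zero. Let $\mathcal F(n,m,\alpha)$ be the class of systems with $B\not\equiv0$ and $|r_j|\le e^{-\alpha}$ for all $j$. No condition is placed on the sign or size of the correlations of $u$. We use two hypotheses on the noise.

- **(H1)** The $w_t$ are i.i.d., with $\mathbb E w_t=0$, $\mathbb E w_t^2=1$, $\mathbb E w_t^4<\infty$ and $\mathbb E w_t^4\ne3$.
- **(H2)** Cramér's condition holds: $\limsup_{|s|\to\infty}|\mathbb E e^{isw_t}|<1$.

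Uniform and Laplace noise satisfy both. Symmetric binary noise satisfies (H1).

Let $(g_k)_{k\ge0}$ be the Taylor coefficients of $B/A$, scaled by a positive constant so that $\sum g_k^2=1$. Let $\sigma_t^2=\operatorname{Var}(y_t)$ and $Z\sim\mathcal N(0,1)$. As $t\to\infty$, the law of $y_t/\sigma_t$ converges in the Wasserstein-1 distance $d_{\mathcal W}$ to that of the $L^2$-convergent series $Y=\sum_k g_kw_k$.

> **Objective:** For a given noise law, determine the size of
> $$\Delta(n,m,\alpha):=\inf_{\mathcal F(n,m,\alpha)}\ \lim_{t\to\infty}d_{\mathcal W}\Big(\frac{y_t}{\sigma_t},Z\Big).$$

Write $\hat g(\omega)=\sum_k g_ke^{ik\omega}$, and define the *effective length* of the impulse response by
$$
L:=\Big(\sum_k g_k^4\Big)^{-1}.
$$
The following proposition reduces the problem to maximizing $L$. Its proof, by standard characteristic function estimates, is in Appendix A.

**Proposition 1.** *Assume (H1). There are constants $c,C>0$, depending only on the noise law, such that every system in $\mathcal F(n,m,\alpha)$ satisfies:*

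- *(a)* $d_{\mathcal W}(Y,Z)\ge c/L$;
- *(b) under (H2),* $d_{\mathcal W}(Y,Z)\le C\big(1/L+|\sum_k g_k^3|\big)$;
- *(c) under (H2),* $\Delta(n,m,\alpha)\le C\big(1/L+\sup_{\pi/3\le|\omega|\le\pi}|\hat g(\omega)|\big)$.

Write the all-pole part of the frequency response as
$$
\hat G(\omega)=1/A(e^{i\omega})=e^{U(\omega)+i\varphi(\omega)},\qquad \varphi(0)=0 .
$$
The phase $\varphi$ is odd, and it is the conjugate function of the log-gain $U$:
$$
\varphi(\omega)=\tilde U(\omega):=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}U(\theta)\cot\frac{\omega-\theta}2\,d\theta. \tag{1}
$$
The group delay is $\tau=\varphi'$. With the real numbers $p_k=\sum_jr_j^k$, we have
$$
F(\omega):=\tau(\omega)-iU'(\omega)=\sum_{k\ge1}p_ke^{ik\omega},\qquad |p_k|\le ne^{-\alpha k}.\tag{2}
$$
Consequently, on the real line,
$$
|F|\le n/\alpha,\qquad |F'|\le \ell^{-2},\qquad\text{where }\ell:=\alpha/\sqrt n. \tag{3}
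$$

We use two classical facts.

*Spectral factorization.* Let $\mathcal E_\alpha=\{\cos\omega:|\operatorname{Im}\omega|<\alpha\}$, an open ellipse with foci $\pm1$. Suppose $R$ is a real polynomial of degree at most $n$ that is positive on $[-1,1]$ and has no zero in $\mathcal E_\alpha$. Then some system in $\mathcal F(n,0,\alpha)$ has $|A(e^{i\omega})|^2$ proportional to $R(\cos\omega)$. Its nonzero poles are found by writing each zero of $R$ as $(r+1/r)/2$ with $|r|\le e^{-\alpha}$.

*Van der Corput's lemma* [13, Ch. VIII]. If $\varphi$ is smooth and real with $|\varphi''|\ge\lambda>0$ on an interval $J$, and $a\in C^1(J)$, then for every $k$,
$$
\Big|\int_J a(\omega)e^{i\varphi(\omega)-ik\omega}d\omega\Big|\le C\lambda^{-1/2}\Big(\sup_J|a|+\int_J|a'|\Big).\tag{4}
$$

Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. Norms of periodic functions refer to the measure $d\omega/2\pi$.

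## III. MAIN RESULTS

The first result covers the regime of [1], in which the poles may approach the unit circle.

**Theorem 1.** *Assume (H1), and let $m\ge0$, $n\ge3$ and $0<\alpha\le1$. Then*
$$
\Delta(n,m,\alpha)\ge c\,\frac{\alpha\log\log n}{n}.
$$
*If also (H2) holds and $\alpha\log\log n\le c_0$, then*
$$
\Delta(n,m,\alpha)\le\Delta(n,0,\alpha)\le C\,\frac{\alpha\log\log n}{n}.
$$
*Here $c_0>0$ is absolute, and $c,C$ depend only on $m$ and the noise law.*

At a fixed margin the loss is larger than every power of $\log n$. Define
$$
\gamma=\gamma(\alpha):=4\sum_{j=0}^\infty\log\coth\frac{(2j+1)\pi^2}{4\alpha}.\tag{5}
$$

**Theorem 2.** *Assume (H1), and fix $m\ge0$ and $\alpha>0$. For all $n\ge n_0$,*
$$
\Delta(n,m,\alpha)\ge \frac{c}{(\log n)^4}\cdot\frac{e^{2\sqrt{\gamma\log n}}}{n}.
$$
*If also (H2) holds, then for all $n\ge n_0$,*
$$
\Delta(n,m,\alpha)\le\Delta(n,0,\alpha)\le C(\log n)^6\cdot\frac{e^{2\sqrt{\gamma\log n}}}{n}.
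$$
*Here $c,C,n_0$ depend only on $m$, $\alpha$ and the noise law.*

*Proof.* The lower bounds are proved in Sections IV-B and IV-C, and the upper bounds in Sections IV-D and IV-E. ∎

**Remark 1.** The number $e^{-\gamma}$ is the elliptic modulus with nome $e^{-2\alpha}$, and $\gamma\sim8e^{-\pi^2/(2\alpha)}$ as $\alpha\to0$. Thus $\gamma\log n$ passes from small to large when $\alpha\log\log n$ is about $\pi^2/2$. This is the same scale as the restriction in Theorem 1.

## IV. PROOFS

### A. Three lemmas

The first lemma is a form of the Bernstein inequality for rational functions (compare [14]).

**Lemma 1.** *Every system in $\mathcal F(n,m,\alpha)$ has $L\le C(1+m+n/\alpha)$, with $C$ absolute.*

*Proof.* Let $g^\sharp$ be the normalized impulse response of $z^mB(1/z)/A(z)$. It is causal and $|\hat g^\sharp|=|\hat g|$. Away from the zeros of $B$, the group delays of the two responses add up to $m+2\tau$. By Parseval's identity and (3),
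$$
\sum_k kg_k^2+\sum_k k(g_k^\sharp)^2=\int_{-\pi}^{\pi}(m+2\tau)|\hat g|^2\frac{d\omega}{2\pi}\le m+\frac{2n}\alpha .
$$
Hence the indices $0\le k\le2m+4n/\alpha$ carry at least half of $\sum g_k^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma says that only the values of the group delay on a set of substantial energy matter. Let $\mu$ be the probability measure $|\hat g|^2d\omega/2\pi$. From here on $B$ stands for $B(e^{i\omega})$, and $B'$ for its derivative in $\omega$.

**Lemma 2.** *Suppose $\ell\le1$. With constants depending only on $m$:*

- *(a)* $\int (U')^2d\mu\le C\ell^{-2}$.
- *(b) If $\mu(S)\ge1/2$ and $\tau(S)$ is covered by $N$ intervals of total length $T$, then* $L\le C(T+N/\ell)$.

*Proof.* For every interval $J=[\omega_0,\omega_0+\ell]$,
$$
\sup_J|B'|^2\le C\ell^{-3}\int_J|B|^2,\qquad \sup_{\mathbb R}|B|^2\le C\ell^{-2m-1}\int_J|B|^2.\tag{6}
$$
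To see this, expand $B$ in powers of $\zeta=(e^{i(\omega-\omega_0)}-1)/\ell$. The Gram matrix of $1,\zeta,\dots,\zeta^m$ in $L^2(J,d\omega/\ell)$ extends to a continuous positive definite function of $\ell\in[0,1]$. So the squared moduli of the coefficients are at most $C\ell^{-1}\int_J|B|^2$. Now use $|\zeta'|=1/\ell$, together with $|\zeta|\le1$ on $J$ and $|\zeta|\le2/\ell$ everywhere.

(a) Scale $B$ so that $\hat g=B\hat G$. Since $|U''|\le\ell^{-2}$, we have $U\ge U(\omega)-\frac12$ on at least one of the two intervals of length $\ell$ with endpoint $\omega$. By (6),
$$
|B'(\omega)\hat G(\omega)|^2\le C\ell^{-3}\int_{\omega-\ell}^{\omega+\ell}|\hat g|^2 .
$$
Integrating in $\omega$ gives $\|B'\hat G\|_2\le C/\ell$. Integration by parts gives
$$
2\int (U')^2|B|^2e^{2U}=-\int\big(U''|B|^2+U'(|B|^2)'\big)e^{2U}.
$$
Thus $X=\|U'\hat g\|_2$ satisfies $2X^2\le\ell^{-2}+CX/\ell$, which proves (a).

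(b) For $p\in\mathbb Z$ put $\chi_p(\omega)=(1-|\ell\tau(\omega)-p|)_+$. Then $\sum_p\chi_p=1$, and $\sum_p|\chi_p'|^2\le2\ell^{-2}$ almost everywhere by (3). Let $(g^{(p)}_k)_{k\in\mathbb Z}$ be the Fourier coefficients of $\chi_p\hat g$. We have
$$
\Big(-i\ell\frac d{d\omega}-p\Big)(\chi_p\hat g)=(\ell\tau-p)\chi_p\hat g-i\ell\chi_p'\hat g-i\ell\chi_p(B'\hat G+U'\hat g).
$$
Take squared norms, sum over $p$, and use the estimates from (a). This gives
$$
\sum_{p,k}\big(1+(\ell k-p)^2\big)|g_k^{(p)}|^2\le C.
$$

Let $P$ be the set of integers at distance less than $1$ from $\ell\tau(S)$, so that $|P|\le\ell T+3N$. Put
$$
\kappa_k=\sum_{p\in P}\frac1{1+(\ell k-p)^2}.
$$
Then $\kappa_k\le C$ and $\sum_k\kappa_k\le C|P|/\ell$. Since $\sum_{p\in P}\chi_p=1$ on $S$, two applications of Cauchy–Schwarz give
$$
\frac12\le\sum_{p\in P}\sum_k g_kg_k^{(p)}\le C\Big(\sum_k\kappa_kg_k^2\Big)^{1/2}\le C\Big(\frac{|P|}{\ell L}\Big)^{1/4}.\qquad∎
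$$

The third lemma is a version of the two-constants theorem [15]. It is proved in Appendix B.

**Lemma 3.** *Let $\Omega$ be $\mathcal E_\alpha$ or the strip $|\operatorname{Im}z|<\frac12$, with Green function $\Gamma$. Let $\Sigma\subset\Omega\cap\mathbb R$ be compact, with length $|\Sigma|>0$ and diameter at most $4$. Suppose $\Phi$ is analytic on $\Omega$, with $|\Phi|\le1$ on $\Omega$ and $|\Phi|\le\eta<1$ on $\Sigma$. Then for $x\in\Omega$,*
$$
\log\frac1{|\Phi(x)|}\ge\frac{\log(1/\eta)}{\log(C_\Omega/|\Sigma|)}\,\min_{y\in\Sigma}\Gamma(x,y),
$$
*where $C_\Omega>4$ depends only on $\Omega$. In the strip, $\Gamma(x,y)\ge2e^{-\pi|x-y|}$ for real $x,y$. In the ellipse, $\Gamma(x,y)\ge\Gamma(-1,1)=\gamma$ for $x,y\in[-1,1]$.*

### B. The lower bound in Theorem 1

Put $\Lambda=\frac1{2\pi}\log\log n$. By Proposition 1(a) it suffices to show that $L\le Cn/(\alpha\Lambda)$. By Lemma 1 we may assume that $n$ is large in terms of $m$.

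Let $f(z)=\frac\alpha nF(\alpha z)$. By (2), $f$ has period $2\pi/\alpha$ and is analytic for $\operatorname{Im}z>-1$, with
$$
|f(z)|\le\frac1{1+\operatorname{Im}z},\qquad \sup_{\mathbb R}|f'|\le1,\qquad\int_0^{2\pi/\alpha}|f|^2\le\frac{2\pi\alpha}{e^{2\alpha}-1}\le\pi.\tag{7}
$$
By Lemma 2(a), there is $K=K(m)\ge1$ such that $S=\{|U'|\le K/\ell\}$ has $\mu(S)\ge\frac12$. In the variable $x=\omega/\alpha$, this is the set where $|\operatorname{Im}f|\le K/\sqrt n$.

Call a real point $x$ *slow* if $|\operatorname{Re}f(x)|>3/\Lambda$. At all other points, $|\tau|\le3n/(\alpha\Lambda)$. We show that very little of $S$ is slow.

*Step 1: every slow point lies within distance $\Lambda$ of a real point where $|\operatorname{Im}f|>\Lambda^{-2}$.* Translate the given point to $0$, and suppose that $|\operatorname{Im}f|\le\Lambda^{-2}$ on $[-\Lambda,\Lambda]$. Using Newman's kernel [16], integrate $f(z)(1-z^2/\Lambda^2)/z$ around the upper half-disc of radius $\Lambda$, indented at $0$.

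On the large semicircle, $|1-z^2/\Lambda^2|=2\operatorname{Im}z/\Lambda$. By (7), that arc contributes at most $2\pi/\Lambda$ in modulus. Taking imaginary parts gives
$$
\pi|\operatorname{Re}f(0)|\le\frac{2\pi}\Lambda+\int_0^\Lambda\frac{2\min(x,\Lambda^{-2})}x\,dx=\frac{2\pi}\Lambda+\frac{2+6\log\Lambda}{\Lambda^2}\le\frac{3\pi}\Lambda .
$$
So the point is not slow.

*Step 2: the gain is rarely flat near a slow point.* For a slow point $x_0$, let
$$
\Sigma(x_0)=\{x\in[x_0-2,x_0+2]:|\operatorname{Im}f(x)|\le2K/\sqrt n\}.
$$
We claim that $|\Sigma(x_0)|\le\Lambda^{-4}$, and may assume that this length is positive. The analytic function $\Phi(z)=(f(z)-\overline{f(\bar z)})/4i$ is bounded by $1$ in the strip $|\operatorname{Im}z|<\frac12$, and equals $\frac12\operatorname{Im}f$ on $\mathbb R$. Apply Lemma 3 at the point supplied by Step 1. Since $e^{-\pi\Lambda}=(\log n)^{-1/2}$,
$$
\log(2\Lambda^2)\ge\frac{2e^{-\pi(\Lambda+2)}\log(\sqrt n/K)}{\log(C_\Omega/|\Sigma(x_0)|)}\ge\frac{c\sqrt{\log n}}{\log(C_\Omega/|\Sigma(x_0)|)} .
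$$
This gives the claim for large $n$.

*Step 3: covering the delays.* Choose a maximal $1$-separated set of slow points modulo the period. Each chosen point is the center of an interval of length $2/\Lambda$ on which $|f|\ge2/\Lambda$. These intervals are disjoint, so by (7) there are at most $\Lambda^3$ chosen points. Their sets $\Sigma(x_0)$ therefore have total length at most $1/\Lambda$.

Divide one period into equal cells of length between $1/(2\sqrt n)$ and $1/\sqrt n$. Since $|f'|\le1$, a cell containing a slow point of $S$ lies inside one of these sets $\Sigma(x_0)$, modulo the period. There are thus at most $2\sqrt n/\Lambda$ such cells, and $\tau$ varies by at most $1/\ell$ on each. The remaining values of $\tau$ on $S$ lie in one interval of length $6n/(\alpha\Lambda)$. Lemma 2(b) gives
$$
L\le C\Big(\frac n{\alpha\Lambda}+\frac{1+\sqrt n/\Lambda}{\ell}\Big)\le\frac{Cn}{\alpha\Lambda}.\qquad∎
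$$

### C. The lower bound in Theorem 2

Here constants may depend on $\alpha$ and $m$, and $n$ is large. Let $U^*=\max U$ and $M=U^*-\min U$. By (3), $M\le Cn$.

*Step 1: the passband.* We have $U\ge U^*-\frac12$ on an interval of length $\ell$. By (6),
$$
\int|B|^2e^{2U}\ge c\,\ell^{2m+1}e^{2U^*}\sup|B|^2 .
$$
Hence the set where $U<U^*-(m+1)\log n$ has $\mu$-measure at most $C\ell^{-2m-1}n^{-2m-2}\le\frac12$.

In the variable $x=\cos\omega$ we have $U=\sum_k p_kT_k(x)/k$ and $\tau=\sum_k p_kT_k(x)$, where $T_k$ is the Chebyshev polynomial. Choose $d\le C\log n$ with $\sum_{k>d}k^2ne^{-\alpha k}\le1$, and let $U_d$ be the partial sum of $U$ of degree $d$. Define
$$
\Sigma=\{x\in[-1,1]:U_d(x)\ge U^*-(m+1)\log n-1\}.
$$
This set has positive length and is a union of at most $d+1$ intervals. The corresponding frequencies have $\mu$-measure at least $\frac12$, and $U^*-U\le C\log n$ on them.

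*Step 2: the delay on the passband.* The cosine coefficients of $U$ satisfy $|p_k|/k\le2M$, and $|T_k'|\le k^2$ on $[-1,1]$. Thus $|d\tau/dx|\le2Md^4+1$. Lemma 2(b) gives
$$
L\le C\big(M|\Sigma|(\log n)^4+\sqrt n\log n\big).\tag{8}
$$

*Step 3: a wide passband forces $M$ to be small.* The formula
$$
U(\omega)=-\tfrac12\sum_j\big[\log(1-r_je^{i\omega})+\log(1-r_je^{-i\omega})\big]
$$
extends $U$ to an analytic function of $x\in\mathcal E_\alpha$ with $|\operatorname{Im}U|<n\pi/2$. Therefore $\Phi=\tanh\frac{U-U^*}{2n}$ is bounded by $1$ on $\mathcal E_\alpha$. On $\Sigma$ it is bounded by $\eta=C(\log n)/n$. At a minimum point of $U$ in $[-1,1]$ we have $|\Phi|\ge cM/n$.

Put $s=\log(C_\Omega/|\Sigma|)>0$. Lemma 3 and the arithmetic–geometric mean inequality give
$$
M|\Sigma|\le Cn\exp\Big(-\frac{\gamma\log(1/\eta)}s-s\Big)\le Cn\,e^{-2\sqrt{\gamma\log(1/\eta)}}.
$$
Finally, $\sqrt{\log(1/\eta)}=\sqrt{\log n}-o(1)$. Substituting in (8) gives $L\le Cn(\log n)^4e^{-2\sqrt{\gamma\log n}}$, and Proposition 1(a) completes the proof. ∎

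### D. The upper bound in Theorem 1

The filter with the single pole $-e^{-\alpha}$ has $1/L=\tanh\alpha$ and $|\sum g_k^3|\le C\alpha^{3/2}$. By Proposition 1(b),
$$
\Delta(1,0,\alpha)\le C\alpha\qquad(0<\alpha\le1).\tag{9}
$$
We may therefore assume that $n$ exceeds an absolute constant.

We start from a fourth-order band-pass prototype:
$$
R_0(v)=1+(v^2-1)^4,\qquad W_0(\theta)=\tfrac18\log R_0(\tan(\theta/2)).
$$
On $(0,\pi)$, the function $W_0$ decreases to a zero of order four at $\pi/2$ and then increases. The next lemma flattens this minimum to accuracy $1/n$ on a fixed interval, while keeping the zeros at distance at least of order $1/\log\log n$ from the real line. It is proved in Appendix C.

**Lemma 4.** *Let $\varepsilon>0$ be sufficiently small, let $n\ge n_0(\varepsilon)$, and put $h=\varepsilon/(2\log\log n)$. There is an even real polynomial $R_1$ of degree at most $2n$, positive on $\mathbb R$ and without zeros in $|\operatorname{Im}v|<\tanh(h/2)$, such that*
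$$
\frac1{2n}\log R_1(\tan(\theta/2))=W_0(\theta)-\Psi(\theta)+\xi(\theta),\qquad|\theta|<\pi .
$$
*The functions $\Psi$ and $\xi$ are smooth, even and $2\pi$-periodic, and they have the following properties.*

- *(a) For $j=1,2,3$, $|\Psi^{(j)}|\le C\varepsilon$ and $|\xi^{(j)}|\le1/n$, with $C$ absolute.*
- *(b) On $(0,\pi)$, $\Psi'=\chi_hW_0'$ with $\chi_h\le1$. Moreover $\chi_h\ge1-2/n$ for $|\theta-\pi/2|\le\varepsilon$, and $\chi_h\le\frac12$ for $|\theta-\pi/2|\ge4\varepsilon$.*

Set
$$
\beta=\frac{\sinh(\alpha/2)}{\tanh(h/2)},\qquad v(\omega)=\frac{\sin(\omega/2)}\beta,\qquad\Theta(\omega)=2\arctan v(\omega).
$$
If $|\operatorname{Im}\omega|<\alpha$, then $|\operatorname{Im}v(\omega)|<\tanh(h/2)$. So $R_1(v(\omega))$ is a polynomial in $\cos\omega$, of degree at most $n$, with no zero in $\mathcal E_\alpha$. Take the corresponding filter in $\mathcal F(n,0,\alpha)$, and let $A_0$ be the spectral factor of $R_0(v(\omega))$. By (1),
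$$
\varphi=-\frac n4\arg A_0(e^{i\omega})+n\tilde Q,\qquad Q:=(\Psi-\xi)\circ\Theta .
$$
The function $Q$ is smooth and $2\pi$-periodic, because $\Psi-\xi$ is even.

*Step 1: the phase is curved on the passband.* Let $\zeta_1,\dots,\zeta_4$ be the zeros of $R_0$ in the lower half-plane. For small $\beta$, the zeros of $A_0(e^{i\omega})$ are $\omega_j=2\arcsin(\beta\zeta_j)$. As $\beta\to0$,
$$
4\beta^2\frac{d^2}{d\omega^2}\log A_0(e^{i\omega})=-\sum_j\frac{\beta^2}{\sin^2((\omega-\omega_j)/2)}\longrightarrow-\sum_j\frac1{(v-\zeta_j)^2},
$$
uniformly for $\omega=2\arcsin(\beta v)$ with $0\le v\le2$.

The numbers $\eta_j=\zeta_j^2-1$ are the four fourth roots of $-1$, so $\sum\eta_j^{-1}=\sum\eta_j^{-2}=0$. Hence
$$
\sum_j\frac1{(1-\zeta_j)^2}=\sum_j\frac{2+\eta_j+2\zeta_j}{\eta_j^2}=4i\operatorname{Re}\Big(\sqrt{1+e^{i\pi/4}}-\sqrt{1+e^{3i\pi/4}}\Big).
$$
This is nonzero, since the first square root has real part greater than $1$ and the second has modulus less than $1$. So there are absolute constants $c_1>0$ and $\varepsilon_1,\beta_0\in(0,\frac18)$ such that, for $\beta\le\beta_0$,
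$$
|(\arg A_0)''|\ge c_1\beta^{-2}\quad\text{on }I:=\{\omega\in[0,\pi]:|\Theta(\omega)-\pi/2|\le\varepsilon_1\}.
$$

For $|\omega|\le\pi$ and $j=1,2,3$ we have $|\Theta^{(j)}|\le C\beta^{-j}/(1+v^2)$ and $|v|\ge|\omega|/(\pi\beta)$. When $n\ge1/\varepsilon$, Lemma 4(a) and the chain rule give $\|Q^{(j)}\|_2\le C\varepsilon\beta^{1/2-j}$. Split the Fourier series of $Q$ at $|k|=1/\beta$ and apply Cauchy–Schwarz to each part:
$$
\sup|\tilde Q''|\le C\beta^{-1/2}\|Q''\|_2+C\beta^{1/2}\|Q'''\|_2\le C\varepsilon\beta^{-2}.
$$
We now fix $\varepsilon\le\varepsilon_1/8$ so small that this is at most $c_1\beta^{-2}/8$. Then
$$
|\varphi''|\ge cn/\beta^2\quad\text{on }I.\tag{10}
$$
With $\varepsilon$ fixed, $\beta\asymp\alpha\log\log n$. We choose $c_0$ so that $\beta\le\beta_0$.

*Step 2: the gain.* For $0\le\theta<\pi$ put $W(\theta)=\int_{\pi/2}^\theta(1-\chi_h)W_0'$. Let $\hat H$ be the positive multiple of $\hat G$ with
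$$
|\hat H(\omega)|=e^{-nW(\Theta(\omega))}\,e^{-n[\xi(\Theta(\omega))-\xi(\pi/2)]},\qquad0\le\omega\le\pi,
$$
and let $H_k$ be its Fourier coefficients. The first factor is unimodal and at most $1$. The second is bounded above and below and has bounded variation, uniformly in $n$ and $\beta$.

By Lemma 4(b), $nW\le C$ for $|\theta-\pi/2|\le\varepsilon$. Hence $\sum H_k^2\ge c\beta$. For $|\theta-\pi/2|\ge\varepsilon_1$, the same lemma gives
$$
W(\theta)\ge\tfrac12\big[W_0(\theta)-W_0(\pi/2\pm\varepsilon_1/2)\big]\ge c\log(2+\tan(\theta/2)),
$$
where the sign is that of $\theta-\pi/2$. Therefore
$$
|\hat H(\omega)|\le C(2+v(\omega))^{-cn}\quad\text{on }[0,\pi]\setminus I.\tag{11}
$$

*Step 3: conclusion.* By (4) and (10), the intervals $\pm I$ contribute at most $C\beta/\sqrt n$ to each $|H_k|$. By (11), the other frequencies contribute at most $C\beta2^{-cn}$. Consequently
$$
1/L\le\sup_kg_k^2\le C\beta/n .
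$$
For $\pi/3\le|\omega|\le\pi$ we have $|v|\ge1/(2\beta)$, so (11) gives $|\hat g(\omega)|\le C\beta^{-1/2}(2\beta)^{cn}\le C\beta/n$. Proposition 1(c) now yields $\Delta(n,0,\alpha)\le C\beta/n$. ∎

### E. The upper bound in Theorem 2

Constants may again depend on $\alpha$, and $n$ is large. Let $\psi$ map $\mathcal E_\alpha$ conformally onto the unit disc, with $\psi(1)=0$ and $\psi'(1)<0$. It is real and decreasing on $[-1,1]$, and $\psi(-1)=e^{-\gamma}$ by Lemma 3. Since an ellipse is an analytic curve, $\psi(x)/(1-x)$ is analytic and nonzero on a neighborhood of $\overline{\mathcal E_\alpha}$. Its Chebyshev series therefore converges geometrically on $\overline{\mathcal E_\alpha}$.

Put
$$
k=\big\lceil\sqrt{(\log n)/\gamma}\,\big\rceil,\qquad N=\lfloor n/k^2\rfloor,\qquad\delta=N^{-1/(2k)} .
$$
Then $\delta\to0$ and $1/\delta=n^{o(1)}$. Let $q$ be $(1-1/k)(1-x)$ times the partial sum of degree $k-1$ of that Chebyshev series. For large $k$,
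$$
(1-2/k)|\psi|\le|q|\le|\psi|<1\quad\text{on }\mathcal E_\alpha,
$$
and $q'$ lies between two negative constants on $[-1,1]$. In particular, $q(\cos\omega)\asymp\omega^2$ for $|\omega|\le\pi$.

The polynomial $R=(1+q^k)^N$ has degree at most $n$ and no zero in $\mathcal E_\alpha$. The corresponding filter in $\mathcal F(n,0,\alpha)$ has frequency response proportional to
$$
\hat H=e^{-V+i\varphi},\qquad V(\omega)=\frac N2\log\big(1+q(\cos\omega)^k\big),\qquad\varphi=-\tilde V .
$$

*Step 1: the gain.* The function $V$ increases on $[0,\pi]$, and
$$
\tfrac14(q/\delta^2)^k\le V\le\tfrac12(q/\delta^2)^k .
$$
So $V\le\frac12$ for $|\omega|\le c\delta$, which gives $\sum_jH_j^2\ge c\delta$. Choose $\omega_*=C\delta$ such that $q(\cos\omega_*)\ge2\delta^2$. Then
$$
|\hat H(\omega)|\le e^{-2^k/4}\le n^{-10}\qquad(\omega_*\le|\omega|\le\pi).\tag{12}
$$

*Step 2: the phase.* Use a smooth cutoff at scale $\omega_*$ to write $V=V_1+V_2$ on $[-\pi,\pi]$. Here $V_1,V_2\ge0$, the function $V_1$ is supported in $|\omega|\le3\omega_*$, and $V_2=0$ for $|\omega|\le2\omega_*$.

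On the complex disc $|\omega|\le4\omega_*$ we have $|q(\cos\omega)|^k\le C^k/N\le\frac12$, so $|V|\le C^k=n^{o(1)}$ there. Cauchy's estimates give $\sup|V_1^{(4)}|\le n^{o(1)}$. Hence $\sup|\tilde V_1'''|\le C\|V_1^{(4)}\|_2\le n^{o(1)}$.

For $|\omega-\pi|\le1/k$ we have $V\ge cNe^{-\gamma k}$. Thus
$$
\int V_2\ge cM_*,\qquad M_*:=Ne^{-\gamma k}/k=n^{1-o(1)}.
$$
The third $\omega$-derivative of $\cot((\omega-\theta)/2)$ is at most $-\frac14$. By (1), for $|\omega|\le\omega_*$,
$$
\varphi'''(\omega)\ge\frac1{8\pi}\int V_2-n^{o(1)}\ge cM_* .
$$
Since $\varphi$ is odd, $|\varphi''(\omega)|\ge cM_*|\omega|$ on this interval.

*Step 3: conclusion.* Consider the intervals $J=\pm[2^{-j-1}\omega_*,2^{-j}\omega_*]$ for $0\le j\le20\log n$. On each, $|\hat H|$ is monotone and at most $1$. By (4), the Fourier coefficients of $\hat H\mathbf 1_J$ are at most $C(M_*|J|)^{-1/2}$ in modulus. Their squared moduli sum to at most $|J|$, so their $\ell^4$ norm is at most $CM_*^{-1/4}$.

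By (12) and $|\hat H|\le1$, the rest of $\hat H$ has $L^2$ norm at most $Cn^{-5}$. The triangle inequality in $\ell^4$ gives $\sum_jH_j^4\le C(\log n)^4/M_*$. Therefore
$$
L\ge\frac{c\,\delta^2M_*}{(\log n)^4}\ge\frac{c\,n}{k^3(\log n)^4}\exp\Big(-\gamma k-\frac{\log n}k\Big)\ge\frac{c\,n\,e^{-2\sqrt{\gamma\log n}}}{(\log n)^6}.
$$
Also $|\hat g|\le n^{-9}$ for $\pi/3\le|\omega|\le\pi$, by (12). Proposition 1(c) completes the proof. ∎

## V. A COUNTEREXAMPLE WITH MANY ZEROS

The lower bounds of Theorems 1 and 2 cannot hold uniformly in $m$.

**Proposition 2.** *Under (H1) and (H2), $\Delta(n,n,\alpha)\asymp\alpha/n$ for all $n\ge1$ and $0<\alpha\le1$. The constants depend only on the noise law.*

*Proof.* The lower bound follows from Lemma 1 and Proposition 1(a). For the upper bound, (9) lets us assume $n\ge8$. Put $\rho=e^{-2\alpha}$ and $N=\lfloor(n-6)/2\rfloor$, and let
$$
H(z)=\sum_kH_kz^k=\frac{1-z^2}{(1-\rho z)^3}\Big(\frac{z-\rho}{1-\rho z}\Big)^N .
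$$
The second factor is the all-pass cascade studied in [11]. The first factor, which we call $a$, suppresses the two frequencies at which the group delay of the cascade is stationary.

Write $d(\omega)=|1-\rho e^{i\omega}|\asymp\alpha+|\omega|$ for $|\omega|\le\pi$. On the unit circle, $|a|=2|\sin\omega|/d^3$ and $|a'/a|\le C/|\sin\omega|$. The phase of the cascade has second derivative of modulus $\asymp N\alpha|\sin\omega|/d^4$. Apply (4) on the intervals where $2^{-j-1}\le|\sin\omega|\le2^{-j}$ and sum over $j$:
$$
\sup_k|H_k|\le\frac C{\sqrt{N\alpha}}\sum_{j\ge0}\frac{2^{-j/2}}{\alpha+2^{-j}}\le\frac C{\alpha\sqrt N}.
$$
The frequencies $\alpha/2\le\omega\le\alpha$ show that $\sum H_k^2\ge c\alpha^{-3}$.

The system $(1-z)H(z^2)$ belongs to $\mathcal F(n,n,\alpha)$, and its impulse response is $H_0,-H_0,H_1,-H_1,\dots$. Hence $\sum g_k^3=0$ and $1/L\le\sup_k g_k^2\le C\alpha/n$. Apply Proposition 1(b). ∎

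## VI. CONCLUSIONS

For a bounded moving-average order and noise satisfying (H1) and (H2), we found the smallest steady-state distance from Gaussianity that $n$ poles with margin $\alpha$ can produce. The answer is sharp up to constants near the edge of stability, and up to powers of $\log n$ at a fixed margin. In both regimes it exceeds the natural rate $\alpha/n$ by a factor that tends to infinity with $n$.

Three questions remain open. We have not found the exact power of $\log n$ in Theorem 2. We have no matching bounds when $\alpha\to0$ while $\alpha\log\log n$ stays above $c_0$. Finally, our upper bounds use Cramér's condition, so for lattice noise we have proved only the lower bounds.

## APPENDIX

### A. Proof of Proposition 1

Let $\phi$ be the characteristic function of $w_t$, and let $\phi_Y(s)=\prod_k\phi(sg_k)$.

(a) We have $\log|\phi(x)|=-x^2/2+(\mathbb Ew_t^4-3)x^4/24+o(x^4)$. So for a small fixed $s_0>0$, the function $\log|\phi(x)|+x^2/2$ has constant sign and modulus $\asymp x^4$ on $0<|x|\le s_0$. Summing over $x=s_0g_k$ gives
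$$
\big|\log|\phi_Y(s_0)|+s_0^2/2\big|\asymp1/L .
$$
Hence $c/L\le|\phi_Y(s_0)-e^{-s_0^2/2}|\le s_0\,d_{\mathcal W}(Y,Z)$.

(b) Since $d_{\mathcal W}(Y,Z)\le2$, we may assume that $L$ is large. Put $D(s)=\phi_Y(s)-e^{-s^2/2}$ and $S_3=\sum g_k^3$. Note that $|S_3|\le L^{-1/2}$ and $|g_k|\le L^{-1/4}$.

We use Esseen's smoothing argument. Let $X$ be independent of $Y$ and $Z$, with density proportional to $(\sin(x/4)/x)^4$. It is integrable, and its characteristic function vanishes outside $[-1,1]$. Adding $X/L$ to both $Y$ and $Z$ changes their distance by at most $C/L$. The new distance is the $L^1$ norm of the difference of the distribution functions. By Cauchy–Schwarz and Plancherel, this is bounded by a constant times the $H^1$ norm of the Fourier transform of that difference. Thus
$$
d_{\mathcal W}(Y,Z)\le\frac CL+C\Big(\int_{-L}^L\Big[\frac{|D|^2+|D'|^2}{s^2}+\frac{|D|^2}{s^4}\Big]ds\Big)^{1/2}.\tag{13}
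$$

For $|s|\le L^{1/6}$, Taylor expansion gives $\phi_Y(s)=e^{-s^2/2+\varrho(s)}$, where $\varrho(0)=0$ and $|\varrho'(s)|\le C(|S_3|s^2+|s|^3/L)$. In particular $|\varrho|\le C$, and
$$
|D|+|D'|\le C(|S_3|+1/L)\,s^2(1+|s|^3)e^{-s^2/2}.
$$

By (H1) and (H2), $|\phi(x)|\le e^{-c\min(x^2,1)}$ and $|\phi'(x)|\le|x|$ for all $x$. For $|s|\ge L^{1/6}$ we have $\min(s^2g_k^2,1)\ge L^{1/3}g_k^2$. The product rule then gives $|D|+|D'|\le C|s|e^{-cL^{1/3}}$. Substituting these two estimates in (13) proves (b).

(c) Replacing $z$ by $-z$ preserves $\mathcal F(n,m,\alpha)$ and $L$, and changes $g_k$ into $(-1)^kg_k$. Moreover,
$$
\sum_k(-1)^kg_k^3=\iint\hat g(\omega_1)\hat g(\omega_2)\hat g(\pi-\omega_1-\omega_2)\frac{d\omega_1d\omega_2}{4\pi^2}.
$$
At least one of the three arguments is at distance $\pi/3$ or more from $2\pi\mathbb Z$. Since $\|\hat g\|_1\le1$, the integral has modulus at most $3\sup_{\pi/3\le|\omega|\le\pi}|\hat g|$. Apply (b) to the new system. ∎

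### B. Proof of Lemma 3

The strip $|\operatorname{Im}z|<a$ has Green function $\log|\coth(\pi(z-y)/4a)|$ for real $y$. Taking $a=\frac12$ and using $\log\coth u\ge2e^{-2u}$ gives the claim about the strip.

For the ellipse,
$$
\Gamma(\cos\omega,1)=2\sum_{j\in\mathbb Z}\log\Big|\coth\frac{\pi(\omega-2\pi j)}{4\alpha}\Big| .
$$
Indeed, the right side is even, periodic and harmonic off $2\pi\mathbb Z$. It vanishes for $|\operatorname{Im}\omega|=\alpha$, and near $0$ it equals $-\log|1-\cos\omega|+O(1)$. Setting $\omega=\pi$ gives $\Gamma(-1,1)=\gamma$, by (5). The conformal map $\psi$ of Section IV-E therefore sends $[-1,1]$ onto $[0,e^{-\gamma}]$. For $x,y\in[-1,1]$ it follows that
$$
\Gamma(x,y)=\log\frac{1-\psi(x)\psi(y)}{|\psi(x)-\psi(y)|}\ge\gamma .
$$

In either domain, $\Gamma(x,y)\le\log(C/|x-y|)$ for $x,y\in\Sigma$, with $C$ depending only on $\Omega$. The potential $P(z)=|\Sigma|^{-1}\int_\Sigma\Gamma(z,y)\,dy$ is continuous and is harmonic off $\Sigma$. It tends to $0$ at the boundary of $\Omega$, including infinity in the case of the strip. On $\Sigma$,
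$$
P\le\frac1{|\Sigma|}\int_{-|\Sigma|/2}^{|\Sigma|/2}\log\frac C{|y|}\,dy\le\log\frac{C_\Omega}{|\Sigma|}=:s .
$$
The function $\log|\Phi|+P\log(1/\eta)/s$ is thus nonpositive on $\Sigma$, is subharmonic on $\Omega\setminus\Sigma$, and has nonpositive upper limit at the boundary of $\Omega$. By the maximum principle it is nonpositive throughout $\Omega$. Since $P(x)\ge\min_{y\in\Sigma}\Gamma(x,y)$, the lemma follows. ∎

### C. Proof of Lemma 4

*Step 1: an analytic cutoff.* Let $\chi:\mathbb R\to[0,1]$ be smooth, even and $2\pi$-periodic, with $|\chi^{(j)}|\le C_j\varepsilon^{-j}$. Choose it equal to $1$ within distance $2\varepsilon$ of $\pi/2+\pi\mathbb Z$, and equal to $0$ beyond distance $3\varepsilon$.

Let $K$ be the probability density proportional to $e^{-\cosh x}$, and put
$$
K_h(x)=h^{-1}K(x/h),\qquad \chi_h=\chi*K_h-(\chi*K_h)(\pi).
$$
Since $\varepsilon/h=2\log\log n$, the mass of $K_h$ outside $[-\varepsilon,\varepsilon]$ is at most $Ce^{-(\log n)^2/2}\le1/n$. This gives the inequalities in (b).

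For $|y|\le1$ we have $|K(x+iy)|\le Ce^{-(\cosh x)/2}$, and $\int K(x+iy)\,dx=1$ by Cauchy's theorem. The function $\chi_h$ is analytic for $|\operatorname{Im}\theta|<\pi h/2$, and
$$
(\chi*K_h)(\theta+iy)=\int\chi(\theta-hx)K(x+iy/h)\,dx\qquad(\theta\in\mathbb R,\ |y|\le h).
$$
For fixed $\varepsilon$ and $j$, it follows that $\chi_h^{(j)}(\theta+iy)-\chi^{(j)}(\theta)\to0$ as $n\to\infty$, uniformly in $\theta\in\mathbb R$ and $|y|\le h$.

*Step 2: the perturbation.* Put
$$
f_0(\theta):=W_0(\theta)+\log|\cos(\theta/2)|=\tfrac18\log\big(\cos^8(\theta/2)+\cos^4\theta\big).
$$
By spectral factorization, $f_0=\text{const}+\frac14\sum_{j=1}^4\log|1-s_je^{i\theta}|$, where the $s_j$ lie in the open unit disc and are closed under conjugation. So $W_0'=f_0'+\frac12\tan(\theta/2)$ is analytic in a fixed strip, apart from simple poles at the odd multiples of $\pi$. The function $\chi_h$ vanishes at those points.

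Hence $\chi_hW_0'$ is odd, periodic and analytic on a neighborhood of $|\operatorname{Im}\theta|\le h$. Its primitive $\Psi(\theta)=\int_0^\theta\chi_hW_0'$ is even and periodic. By Step 1,
$$
\Psi^{(j)}(\theta+iy)-(\chi W_0')^{(j-1)}(\theta)\to0\qquad(j=1,2,3),
$$
uniformly in $\theta\in\mathbb R$ and $|y|\le h$. Near $\pi$, this follows from $\chi_h(\theta)/(\theta-\pi)=\int_0^1\chi_h'(\pi+s(\theta-\pi))\,ds$. Since $W_0'$ has triple zeros at $\pm\pi/2$, we have $|(\chi W_0')^{(j-1)}|\le C\varepsilon^{4-j}$. Thus for $n\ge n_0(\varepsilon)$,
$$
|\Psi^{(j)}|\le C\varepsilon\quad\text{on }|\operatorname{Im}\theta|\le h,\qquad j=1,2,3.\tag{14}
$$

*Step 3: a positive density of zeros.* Let $f=f_0-\Psi$, with Fourier coefficients $\hat f_k$. Define
$$
\nu(t)=1-2\sum_{k\in\mathbb Z}|k|e^{h|k|}\hat f_ke^{ikt},\qquad \lambda(\theta)=\log|1-e^{-h+i\theta}| .
$$
Comparing Fourier coefficients gives
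$$
f(\theta)=\hat f_0+\frac1{2\pi}\int_0^{2\pi}\lambda(\theta-t)\nu(t)\,dt ,\tag{15}
$$
where $\hat f_0$ is the mean of $f$.

With $f_0$ in place of $f$, the function $\nu$ would be the average of the Poisson kernels at the four points $e^hs_j$. For small $h$, this average is bounded above and below and has bounded derivative. By (14) and Parseval's identity on the lines $\operatorname{Im}\theta=\pm h$, we have $\sum_k k^6e^{2h|k|}|\hat\Psi_k|^2\le C\varepsilon^2$. Cauchy–Schwarz then gives $\sum_k k^2e^{h|k|}|\hat\Psi_k|\le C\varepsilon$. Hence for small $\varepsilon$ the even function $\nu$ satisfies $c\le\nu\le C$ and $|\nu'|\le C$.

*Step 4: discretization.* We place the zeros at quantiles of $\nu$, a standard device in potential theory [17]. Let $T$ be the inverse of $t\mapsto\frac1{2\pi}\int_0^t\nu$, and put $t_j=T(j/n)$ for $0\le j<n$. The derivatives $T'$ and $T''$ are bounded, and the set $\{t_j\}$ is symmetric modulo $2\pi$. Define the even function
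$$
\xi(\theta)=\frac1n\sum_j\lambda(\theta-t_j)-f(\theta).
$$
Substitute $t=T(s)$ in (15), differentiate in $\theta$, and apply the trapezoidal rule. Since $|\lambda^{(j)}|\le Ch^{-j}$ for $1\le j\le5$, we obtain $|\xi^{(j)}|\le Cn^{-2}h^{-5}\le1/n$ for $j=1,2,3$. Together with (14), this proves (a).

Finally, for real $v$ put
$$
R_1(v)=\prod_{j=0}^{n-1}\big|1-iv-e^{-h-it_j}(1+iv)\big|^2 .
$$
This is an even, positive polynomial of degree at most $2n$. Its complex zeros satisfy $|1-iv|=e^{\pm h}|1+iv|$, which forces $|\operatorname{Im}v|\ge\tanh(h/2)$. For $v=\tan(\theta/2)$ we have $e^{i\theta}=(1+iv)/(1-iv)$, and so
$$
\frac1{2n}\log R_1(v)=-\log|\cos(\theta/2)|+f(\theta)+\xi(\theta)=W_0(\theta)-\Psi(\theta)+\xi(\theta).\qquad∎
$$
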